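\documentclass{article}
\usepackage[letterpaper,top=2cm,bottom=2cm,left=3cm,right=3cm]{geometry}
\usepackage{amssymb,amsmath,amsthm,mathtools}
\usepackage[colorlinks=true,allcolors=blue]{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{definition}{Definition}

\newcommand{\eqdef}{\coloneqq}
\newcommand{\RR}{\mathbb{R}}
\newcommand{\CC}{\mathbb{C}}
\newcommand{\Sph}{\mathbb{S}^2}
\newcommand{\Pp}{\mathcal{P}}
\newcommand{\Zz}{\mathcal{Z}}
\newcommand{\Ff}{\mathcal{F}}
\newcommand{\Ee}{\mathcal{E}}
\newcommand{\Kk}{\mathcal{K}}
\newcommand{\Ss}{\mathcal{S}}
\newcommand{\mm}{\mathfrak{m}}
\newcommand{\bx}{\mathbf{x}}
\newcommand{\by}{\mathbf{y}}
\newcommand{\dotp}[2]{\langle #1,\,#2\rangle}
\newcommand{\dd}{\mathop{}\!\mathrm{d}}
\DeclareMathOperator{\supp}{supp}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\Ad}{Ad}

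\title{Rotation-Equivariant Transformers of Fixed Embedding Dimension are Universal In-context Learners Exactly up to Dimension Five}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A transformer defines an in-context mapping, whose arguments are a token and a probability distribution of tokens. These mappings are known to be universal with an embedding dimension that depends neither on the precision nor on the number of tokens. We ask whether this remains true when every layer has to commute with the rotations of the token space $\RR^d$. We consider unmasked attention, tokens in a ball with scalar labels, and uniform approximation, over all contexts, of continuous equivariant mappings with scalar and vector outputs. We prove that the answer is positive if and only if $d\le 5$. For the group $O(d)$ with $d\le3$, one head and a fixed number of scalar and vector channels are enough, so that no higher order tensors are needed. For $d\ge6$, one explicit analytic invariant cannot be approximated with hidden tensors of bounded order, whatever the depth and the numbers of heads and channels. In every dimension, a fixed embedding dimension is sufficient on compact families of contexts that have a density. The main tool is a rigidity lemma for compact Lie groups, which confines the failure of universality to tori. The positive results give no bound on the depth.
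\end{abstract}

\section{Introduction}

Furuya, de Hoop and Peyr\'e~\cite{FHP} showed that transformers~\cite{Vaswani} approximate every continuous in-context mapping on a compact domain, with an embedding dimension that is independent of the precision and of the number of tokens. Their construction treats the coordinates of the output separately, and thus singles out a basis. Many in-context mappings have no preferred basis. Examples are ridge regression, kernel smoothing, and the forces in a system of particles. For these one uses layers that commute with rotations~\cite{TFN,SE3T,EGNN,PaiNN}. The embedding space is then a representation of the rotation group, and fixing its dimension also bounds the order of the tensors that a token can carry. This paper determines when such transformers are universal.

\paragraph{Universality of transformers.}
For a fixed number of tokens, universality goes back to~\cite{Yun}. Viewing attention as an operation on measures~\cite{Sander} removes the dependence on that number~\cite{FHP}. This approach has since been applied to Lipschitz constrained architectures~\cite{FMS} and to causal transformers across context lengths~\cite{FHP2}. Interpolation of finitely many contexts is studied in~\cite{GRR,AL,MB}. Among these, \cite{AL} allows a compact symmetry group, but it concerns generic equivariant vector fields rather than softmax attention. How unconstrained transformers come to represent rotational symmetry is examined in~\cite{SELJ}.

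\paragraph{Universality of equivariant networks.}
Dym and Maron~\cite{DM} proved that tensor field networks and $SE(3)$-transformers are universal for a fixed number of points, provided that the tensor order may grow with the precision. Scalars suffice if the network processes the whole Gram matrix of the points~\cite{Villar}. A third route is to attach hidden states to tuples of points: $(d-1)$-tuples determine a point cloud in $\RR^d$~\cite{DelleRose}, and pairs give universal equivariant networks in $\RR^3$~\cite{HAD}. In each case the memory per token grows with the precision or with the number of tokens.

\paragraph{Limits of low order features.}
Message passing on distances alone fails to separate some point clouds in $\RR^3$~\cite{PC}. These failures occur only for highly symmetric clouds, and marking one point removes them~\cite{Li}. Tensors of low order do not detect the orientation of a neighborhood with a rotational symmetry of high order~\cite{Joshi}, which suggests that the order has to be unbounded. To our knowledge it was open, already in $\RR^3$, whether one state of bounded order per token can be universal.

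\subsection{Our contributions}

We work with unmasked attention, tokens in a compact domain, and continuous equivariant targets with scalar and vector outputs. Theorem~\ref{thm:main} shows that for $d\le5$ a fixed embedding space and one head give universality over all contexts. It also covers, in every dimension, compact families of contexts with a density. Theorem~\ref{thm:three} shows that for $O(d)$ with $d\le3$ scalar and vector channels are enough. Theorem~\ref{thm:six} shows that for $O(d)$ and $SO(d)$ with $d\ge6$ no bounded tensor order is universal over all contexts. The threshold is explained by the rank of the group: $\RR^6$ is the first space that contains three orthogonal planes.

\subsection{Notation}

Tokens belong to $\Omega\eqdef\mathbb{B}\times\Sigma$, where $\mathbb{B}$ is the closed unit ball of $\RR^d$ and $\Sigma\subset\RR^p$ is nonempty and compact. The first component of $x\in\Omega$ is its position $\bx$, and the second is its label. Contexts are elements of $\Pp(\Omega)$, with the weak$^*$ topology, and a \emph{token of $\mu$} is a point of $\supp\mu$. The space $\Zz\eqdef\Pp(\Omega)\times\Omega$ is compact and metrizable.

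Throughout, $G$ is a closed subgroup of $O(d)$ and $G^\circ$ is its identity component. It acts on positions, fixes labels, and acts on contexts by push-forward. The stabilizer of an object $a$ is $G_a$. Representations are real, orthogonal and finite dimensional. We set $T_k\eqdef\bigoplus_{i=0}^k(\RR^d)^{\otimes i}$, and say that a representation has \emph{order at most $k$} if it embeds in a sum of copies of $T_k$. The classical facts (A1)--(A8) used below are stated in Appendix~\ref{app:basic}.

\section{Equivariant in-context mappings}\label{sec:setting}

\subsection{Equivariant transformers}

Let $E$ be a representation of $G$. For $x\in E$ and a compactly supported $\mu\in\Pp(E)$, an equivariant attention layer is
\[
\Gamma_\theta(\mu,x)\eqdef x+\sum_{h}\int\frac{\exp\dotp{Q^hx}{K^hy}}{\int\exp\dotp{Q^hx}{K^hy'}\dd\mu(y')}\,V^hy\dd\mu(y),
\]
where $h$ runs over the heads and the linear maps $Q^h,K^h,V^h:E\to E$ commute with $G$. As in~\cite{FHP}, in-context mappings are composed by
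\[
(\Gamma_2\diamond\Gamma_1)(\mu,x)\eqdef\Gamma_2\big(\Gamma_1(\mu,\cdot)_\sharp\mu,\ \Gamma_1(\mu,x)\big).
\]
On empirical measures this is the usual composition of layers.

\begin{definition}[Equivariant transformer]
An equivariant transformer on $E$ is a mapping
\[
F_L\diamond\Gamma_{\theta_L}\diamond\dots\diamond F_1\diamond\Gamma_{\theta_1}\diamond F_0:\ \Zz\to\RR^d\times\RR^{p'},
\]
where $F_0:\RR^d\times\RR^p\to E$, $F_1,\dots,F_{L-1}:E\to E$ and $F_L:E\to\RR^d\times\RR^{p'}$ are continuous, equivariant and context-free. The group acts trivially on $\RR^{p'}$.
\end{definition}

Since all layers are continuous, the $F_\ell$ in our positive results can be taken from any class that is dense, on compact sets, among continuous equivariant maps. Equivariant polynomials form such a class. Suppose that $G=O(d)$ and that $E$ consists of scalar and vector channels. By (A5), one can then apply an ordinary MLP to the scalars and to the inner products of the vectors of a token, and use its outputs as new scalars and as coefficients for combining these vectors~\cite{Villar}.

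\subsection{Features}

We first allow any number of channels and bound only the order.

\begin{definition}[Features]
Let $k\ge1$. We denote by $\Ff=\Ff(G,k)$ the smallest uniformly closed set of maps $\Zz\to T_k$ that contains the position and the label coordinates of $x$, and contains
\[
\Psi_F\tau(\mu,x)\eqdef\int F\big(\tau(\mu,x),\tau(\mu,y)\big)\dd\mu(y)
\]
whenever $\tau\in\Ff^n$ and $F:T_k^n\times T_k^n\to T_k$ is continuous and equivariant. A \emph{feature} is the image of some $\tau\in\Ff^n$ under an equivariant linear map into a representation of order at most $k$. It is \emph{global} if it does not depend on $x$.
\end{definition}

Features are continuous and equivariant. They are stable under concatenation, and under $\Psi_F$ for every continuous equivariant $F$ between representations of order at most $k$. This includes token-wise operations, where $F$ ignores its second argument. The values at a given point of the features with a given target form a linear subspace, which is closed since its dimension is finite.

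\begin{proposition}\label{prop:width}
For every $G$ and $k$ there is a representation $E$, depending only on $G,k,p,p'$, such that every feature with values in $\RR^d\times\RR^{p'}$ is a uniform limit of single-head equivariant transformers on $E$. If $G=O(d)$, $d\le3$ and $k=1$, one can take $E=(\RR^d)^{33}\oplus\RR^{p+p'+144}$.
\end{proposition}

The proof is in Appendix~\ref{app:width}. The operations $\Psi_F$ may be nested to any depth, so that the accumulation of sums and products used in~\cite{FHP} does not keep the width bounded. We use instead the register reuse method of Cook and Mertz~\cite{CM}.

\subsection{Resolved points and apparent symmetries}

We write $z\equiv z'$ if all features agree at $z,z'\in\Zz$. The \emph{color} of $z$ is the list of the values of all scalar features at $z$. If $z$ and $z'$ have the same color, then $z'\equiv gz$ for some $g\in G$. Indeed, $\dist(\tau(\cdot),G\tau(z))$ is a scalar feature for each feature $\tau$, so the compact sets $\{g:\tau(z')=g\tau(z)\}$ have the finite intersection property.

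\begin{definition}[Resolved points]
A point $z\in\Zz$ is $(G,k)$-\emph{resolved} if
\begin{itemize}
\item[(R1)] every $z'\equiv z$ belongs to the orbit $Gz$;
\item[(R2)] every vector of $\RR^d$ fixed by $G_z$ is the value at $z$ of an $\RR^d$-valued feature.
\end{itemize}
\end{definition}

This property is preserved when $k$ increases. The next lemma plays the role of the Stone--Weierstrass step of~\cite{FHP}.

\begin{lemma}\label{lem:sw}
Let $\Zz'\subset\Zz$ be a compact invariant set of resolved points. Every continuous equivariant map $\Zz'\to\RR^d\times\RR^{p'}$ is a uniform limit of features on $\Zz'$.
\end{lemma}

To prove that points are resolved, we compare the true symmetries of a context with those that the features cannot rule out. For $1\le j\le k$, let $H_j(z)$ be the subgroup of $G$ that fixes the values at $z$ of all $T_j$-valued features, and let $H(z)\eqdef H_k(z)$. Each $H_j(z)$ is the stabilizer of $\sigma(z)$ for a single feature $\sigma$, and $G_z\subset H_j(z)\subset G_x$ for $z=(\mu,x)$. For a token $y$ of $\mu$, the set of \emph{apparent symmetries} at $y$ is
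\[
C_y\eqdef\{g\in G:\ gy\in\supp\mu\ \text{ and }\ \tau(\mu,gy)=g\,\tau(\mu,y)\text{ for all }\tau\in\Ff\}.
\]
The last condition can also be written $(g^{-1}\mu,y)\equiv(\mu,y)$. The set $C_y$ is closed and contains $G_\mu$. It satisfies $C_yH(\mu,y)=C_y$, and $C_{by}=C_yb^{-1}$ for $b\in C_y$.

\begin{lemma}\label{lem:local}
Let $z=(\mu,x)$ and let $y$ be a token of $\mu$.
\begin{itemize}
\item[(i)] If $(\mu',x)\equiv z$, there is $h\in H(z)$ such that $hy\in\supp\mu'$ and $(\mu',hy)\equiv h(\mu,y)$.
\item[(ii)] If $(\mu',x)\equiv z$, then $\int f\dd\mu'=\int f\dd\mu$ for every continuous $H(z)$-invariant $f:\Omega\to\RR$.
\item[(iii)] Let $\sigma$ be a feature, let $H=G_{\sigma(z)}$, and let $w$ belong to a representation of order at most $k$. The convex hull of $(H\cap C_y)w$ contains the value at $z$ of a feature. If $\sigma=0$, this feature can be taken global.
\end{itemize}
\end{lemma}

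True symmetries will be detected with the scalar feature $U(\mu,x)\eqdef\int e^{\dotp xy}\dd\mu(y)$. The form
\[
\Ee(\mu,\mu')\eqdef\int U(\mu,y)\dd\mu'(y)=\sum_{m\ge0}\frac1{m!}\Big\langle\int y^{\otimes m}\dd\mu,\int y^{\otimes m}\dd\mu'\Big\rangle
\]
is an invariant inner product on signed measures on $\Omega$, since moments determine a compactly supported measure. Therefore
\begin{align}
\Ee(\mu,\mu)=\Ee(\mu,\mu')=\Ee(\mu',\mu')\quad&\Longrightarrow\quad\mu'=\mu,\label{eq:energy}\\
U(\mu,gy)=U(\mu,y)\text{ for all tokens $y$ of $\mu$}\quad&\Longrightarrow\quad g\in G_\mu.\label{eq:sym}
\end{align}
Note that $\Ee(\mu,\mu)$ is a global scalar feature.

We call $z=(\mu,x)$ \emph{rigid} if $H(z)\subset G_\mu$, and we call a token $y$ of $\mu$ rigid if $(\mu,y)$ is. A rigid token serves as a reference frame for the whole context, in the spirit of~\cite{Li,DLS}.

\begin{lemma}\label{lem:rigid}
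If $z$ is rigid and $z'\equiv z$, then $z'=z$. If $\mu$ has a rigid token, then $(\mu,x)$ is resolved for every $x\in\Omega$.
\end{lemma}

Lemmas~\ref{lem:sw}--\ref{lem:rigid} are proved in Appendix~\ref{app:features}.

\section{Universality up to dimension five}\label{sec:five}

\subsection{Statement of the result and discussion}

We call a context \emph{spread} if the set of positions of its tokens has positive Lebesgue measure. This holds whenever the law of the position has a density.

\begin{theorem}\label{thm:main}
Let $G$ be a closed subgroup of $O(d)$. There is a representation $E$, depending only on $G$, $p$ and $p'$, with the following property. Let $\Kk\subset\Pp(\Omega)$ be compact and $G$-invariant, and assume that
\[
\text{(a) } d\le5,\qquad\text{or}\qquad\text{(b) every $\mu\in\Kk$ is spread.}
\]
Then for every continuous equivariant $\Lambda^\star:\Kk\times\Omega\to\RR^d\times\RR^{p'}$ and every $\varepsilon>0$, there is a single-head equivariant transformer $\Lambda$ on $E$ such that
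\[
\forall(\mu,x)\in\Kk\times\Omega,\quad|\Lambda(\mu,x)-\Lambda^\star(\mu,x)|\le\varepsilon.
\]
\end{theorem}

In case (a) one can take $\Kk=\Pp(\Omega)$. One transformer then handles any number of tokens, with no genericity or separation assumption. For the trivial group this is the setting of \cite[Theorem~1]{FHP}. The space $E$ comes from compactness arguments, and we have no explicit bound on its dimension.

The difficulty lies in contexts that look symmetric to all tensors of low order. A regular polygon with many vertices looks like a circle, for instance. We show that this phenomenon is abelian: if a context looks invariant under a connected group to a sufficiently high, but fixed, order, then it is exactly invariant under the commutator subgroup.

\subsection{Proof of Theorem~\ref{thm:main}}

Call a context \emph{admissible} if $d\le5$ or if it is spread. This notion is invariant under $O(d)$. Say that $G$ is \emph{resolved at order $k$} if $(\mu,x)$ is $(G,k)$-resolved for all admissible $\mu$ and all $x$. This depends only on the conjugacy class of $G$ in $O(d)$. By Lemma~\ref{lem:sw} and Proposition~\ref{prop:width}, the theorem follows from the next statement.

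\begin{proposition}\label{prop:resolved}
Every closed subgroup of $O(d)$ is resolved at some order.
\end{proposition}

We use three lemmas, proved in Appendix~\ref{app:five}. The first allows an induction on the group.

\begin{lemma}\label{lem:descent}
\begin{itemize}
\item[(i)] If $G^\circ$ is resolved at some order, then so is $G$.
\item[(ii)] Let $\mu$ be admissible and let $\sigma$ be a global $(G,k)$-feature. If the stabilizer of $\sigma(\mu)$ is resolved at order $k$, then $(\mu,x)$ is $(G,k)$-resolved for all $x$.
\item[(iii)] For $d\in\{4,5\}$, the torus $U(1)^2$ acting on $\CC\oplus\CC\oplus\RR^{d-4}$ is resolved at order $1$.
\end{itemize}
\end{lemma}

In the other two lemmas, $G$ is connected and carries a bi-invariant Riemannian metric, and $G'$ is its commutator subgroup.

\begin{lemma}\label{lem:dense}
Let $H\subset G$ be a closed subgroup and $\epsilon>0$. There is an integer $j(H,\epsilon)\ge1$, unchanged when $H$ is conjugated, such that the following holds for $j(H,\epsilon)\le j\le k$ and every token $y$ of a context $\mu$.
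\begin{itemize}
\item[(i)] If $H_j(\mu,x)=H$ for some $x$, then $H\cap C_y$ is $\epsilon$-dense in $H$.
\item[(ii)] If $G$ fixes the values at $\mu$ of all global $T_j$-valued features, then $C_y$ is $\epsilon$-dense in $G$.
\end{itemize}
\end{lemma}

The key lemma turns these approximate statements into an exact one.

\begin{lemma}[Rigidity]\label{lem:key}
For every closed subgroup $H\subset G$ there is $\epsilon=\epsilon(H)>0$ with the following property. Let $C\subset G$ be closed, with $1\in C$ and $CH=C$. Assume that
\begin{itemize}
\item[(i)] $C$ is $\epsilon$-dense in $G$;
\item[(ii)] for all $a,b\in C$, the set $\{h\in aHa^{-1}:hb\in C\}$ is $\epsilon$-dense in $aHa^{-1}$;
\item[(iii)] $C^{-1}C\subset HC$.
\end{itemize}
Then $C$ is a subgroup that contains $G'$.
\end{lemma}

We choose $\epsilon(H)$ invariant under conjugation and smaller than the distance between distinct components of $H$, and we write $j(H)\eqdef j(H,\epsilon(H))$.

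\begin{proof}[Proof of Proposition~\ref{prop:resolved}]
By the chain condition in (A3), we may assume the result for all proper closed subgroups of $G$. By Lemma~\ref{lem:descent}(i), we may assume that $G$ is connected. If $d\le5$, by (A6) and Lemma~\ref{lem:descent}(iii), we may also assume that $\dim G/G'\le1$.

\emph{Step 1: choice of the order.} Let $\Ss_j$ be the family of pointwise stabilizers of subsets of $T_j$. These are stabilizers of points of $T_j^{\dim T_j}$, so they form finitely many conjugacy classes by (A3). Consider the chains $H^0\supsetneq H^1\supsetneq\cdots$ with $H^0\in\Ss_1$ and $H^{i+1}\in\Ss_{j(H^i)}$. Their sequences of conjugacy classes form a finitely branching tree with no infinite branch. This tree is finite, so the numbers $j(H^i)$ have a common bound $J$. Fix $k\ge J$ such that every proper subgroup of $G$ in $\Ss_J$ is resolved at order $k$.

For every $z$ there is then an index $j$ such that
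\begin{equation}\label{eq:stable}
j(H_j(z))\le j\le J.
\end{equation}
To find it, start from $j=1$, and replace $j$ by $j(H_j(z))$ as long as the latter is larger. If a replacement leaves the group $H_j(z)$ unchanged, the process stops. Otherwise the group decreases strictly. The groups met thus form one of the chains above, and all indices are at most $J$.

Fix an admissible $\mu$. If $G$ does not fix the values at $\mu$ of all global $T_J$-valued features, their common stabilizer is a proper subgroup in $\Ss_J$, and Lemma~\ref{lem:descent}(ii) concludes. We assume from now on that $G$ fixes them.

\emph{Step 2: $\mu$ is invariant under $G'$.} Let $y$ be a token, let $j$ satisfy \eqref{eq:stable} for $z=(\mu,y)$, and set $H=H_y\eqdef H_j(\mu,y)$. We check that $C\eqdef C_yH$ satisfies the hypotheses of Lemma~\ref{lem:key}. Hypothesis (i) is Lemma~\ref{lem:dense}(ii). For the other two it is enough to consider $a,b\in C_y$. We have $H_j(\mu,ay)=aHa^{-1}$ and $C_{by}=C_yb^{-1}$, so (ii) is Lemma~\ref{lem:dense}(i), applied at the point $ay$ to the token $by$. For (iii), apply Lemma~\ref{lem:local}(i) to $z=(a^{-1}\mu,y)$, to its token $a^{-1}by$, and to $\mu'=\mu$. It gives $h\in H(\mu,y)\subset H$ such that $ha^{-1}by$ is a token of $\mu$ and
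\[
\forall\tau\in\Ff,\quad\tau(\mu,ha^{-1}by)=h\,\tau(a^{-1}\mu,a^{-1}by)=ha^{-1}b\,\tau(\mu,y).
\]
This says that $ha^{-1}b\in C_y$, as required.

Hence $G'\subset C_yH$. Since $H$ fixes $y$, we get $G'y\subset C_yy$, and so $U(\mu,gy)=U(\mu,y)$ for $g\in G'$. This holds for every token, and \eqref{eq:sym} gives $G'\subset G_\mu$. In particular $U(\mu,\cdot)$ is $G'$-invariant.

\emph{Step 3: $\mu$ has a rigid token.} Suppose first that $\mu$ is spread. By (A4), there is a token $y$ such that $G_y$ is conjugate to a subgroup of $G_{y'}$ for every $y'\in\Omega$. As $G/G'$ is abelian, $G_y\subset G'G_{y'}$. Thus $hy'\in G'y'$ for all $h\in G_y$, and \eqref{eq:sym} gives $G_y\subset G_\mu$. So $y$ is rigid.

Suppose now that $d\le5$, so that $\dim G/G'\le1$. Assume that $H_y^\circ\subset G'$ for some token $y$. Let $h\in H_y$ and let $y'$ be any token. By Lemma~\ref{lem:dense}(i), $C_{y'}$ meets every component of $H_y$, so $h=h_0c$ with $h_0\in H_y^\circ$ and $c\in C_{y'}$. Then $U(\mu,hy')=U(\mu,cy')=U(\mu,y')$. Hence $H_y\subset G_\mu$ and $y$ is rigid. In the remaining case $G/G'$ is a circle and $G=G'H_y^\circ$ for every token $y$. Then $Gy=G'y$ for every token, so $G_\mu=G$ and all tokens are rigid.

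Lemma~\ref{lem:rigid} completes the proof.
\end{proof}

\section{Universality with scalars and vectors in dimension three}\label{sec:three}

\subsection{Statement of the result and discussion}

\begin{theorem}\label{thm:three}
Let $d\le3$ and $G=O(d)$. Every continuous equivariant map $\Pp(\Omega)\times\Omega\to\RR^d\times\RR^{p'}$ is a uniform limit of single-head equivariant transformers with $33$ vector channels and $p+p'+144$ scalar channels.
\end{theorem}

We did not optimize the two constants. The theorem removes the high order tensors of~\cite{DM} and the pair states of~\cite{HAD}, and it is uniform in the number of tokens. It does not contradict~\cite{Joshi}. No vector records the orientation of a regular polygon, but attention sees its distances to the other tokens. The proof shows that a context without a rigid token is made of concentric regular figures, which these distances determine. It rests on Leech's classification of the configurations on the sphere that are in equilibrium for every force law~\cite{Leech}.

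\subsection{Proof of Theorem~\ref{thm:three}}

Let $\nu$ be a probability measure on the unit sphere $\Sph$ and let $e\in\Sph$. The \emph{profile} of $\nu$ at $e$ is the law of $\dotp eb$ for $b\sim\nu$. It determines the distance from $e$ to $\supp\nu$. We say that $\nu$ is \emph{balanced at $e$} if $\int f(\dotp eb)\,b\dd\nu(b)\in\RR e$ for all continuous $f$. A nonempty family $(\nu_c)_c$, with supports $X_c$, is a \emph{balanced family} if, for all $c$ and $c'$, the measure $\nu_c$ is balanced at every point of $X_{c'}$ and has the same profile at all these points.

\begin{lemma}\label{lem:balanced}
Let $(\nu_c)_c$ be a balanced family, and let $R\subset O(3)$ be the group of the isometries that preserve every $X_c$.
\begin{itemize}
\item[(i)] If all $\nu_c$ are balanced at $e$, then $R$ contains a nontrivial rotation about $e$. If all $\nu_c$ have mean zero, then $R$ fixes no nonzero vector.
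\item[(ii)] Let $(\nu'_c)_c$ be a balanced family, with supports $X'_c$, such that for all $c,c'$ the profile of $\nu_c'$ on $X'_{c'}$ is that of $\nu_c$ on $X_{c'}$. Then some $g\in O(3)$ satisfies $gX_c=X'_c$ for all $c$. If moreover $\nu_c$ and $\nu'_c$ are balanced at $e$ and have the same profile there, for all $c$, one can take $ge=e$.
\end{itemize}
\end{lemma}

The proof is in Appendix~\ref{app:three}. By Lemma~\ref{lem:sw} and Proposition~\ref{prop:width}, it remains to show that every $z=(\mu,x)$ is $(O(d),1)$-resolved. Let $W(z)\subset\RR^d$ be the space of the values at $z$ of the vector features. It contains $\bx$, and $H(z)$ is its pointwise stabilizer.

\emph{Step 1: $z$ is rigid if $W(z)$ has codimension at most one.} In codimension zero, $H(z)$ is trivial. In codimension one, $H(z)=\{1,\rho\}$ for a reflection $\rho$. Apply Lemma~\ref{lem:local}(iii) with $H=H(z)$ and with $w$ a unit normal to $W(z)$. The convex hull can meet $W(z)$ only if $\rho\in C_y$. This holds for every token $y$, so $\rho\in G_\mu$ by~\eqref{eq:sym}.

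A rigid $z$ satisfies (R1) by Lemma~\ref{lem:rigid}, and it satisfies (R2) because $G_z=H(z)$. If all tokens are at the origin, then $G_\mu=G$ and they are rigid. This settles $d\le2$. For $d=3$, by Lemma~\ref{lem:rigid}, we may assume that $\dim W(z)\le1$, that some token has a nonzero position, and that $W(\mu,y)=\RR\by$ for each such token.

\emph{Step 2: the colors form a balanced family.} Let $(\mu',x)\equiv z$. By Lemma~\ref{lem:local}(i), the tokens of $\mu$ and of $\mu'$ have the same set of colors. The color of a token determines its label, the norm of its position and $\dim W$. Let $c$ be a color of tokens with $|\by|=r>0$. Let $X_c$ and $X'_c$ be the sets of directions $\by/r$ of the tokens of color $c$ in $\mu$ and in $\mu'$.

Take a dense sequence $(s_i)$ of scalar features, and set $\omega_n\eqdef(1/n-\sum_{i\le n}|s_i-s_i(c)|)_+$. The integrals of $\omega_n(\mu,\cdot)$ against $\mu$ and of $\omega_n(\mu',\cdot)$ against $\mu'$ are equal and positive. Along a common subsequence, the normalized measures $\omega_n\mu$ and $\omega_n\mu'$ converge to probability measures carried by the tokens of color $c$. Let $\nu_c$ and $\nu'_c$ be their images under $y\mapsto\by/r$. For a vector feature $v$ and a continuous $f$, the maps
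\[
\int\omega_n(\mu,y)f(\dotp{v(\mu,x)}{\by/r})\dd\mu(y)\quad\text{and}\quad\int\omega_n(\mu,y)f(\dotp{v(\mu,x)}{\by/r})\,\by\dd\mu(y)
\]
are features. Passing to the limit in the first, the profiles of $\nu_c$ and $\nu'_c$ at the direction of a token depend only on the color of that token. In particular all points of $X_c$ see the profile of a point of $\supp\nu_c$, so $\supp\nu_c=X_c$, and likewise $\supp\nu'_c=X'_c$. Passing to the limit in the second, $\nu_c$ and $\nu'_c$ are balanced at the directions of the tokens of $\mu$ and of $\mu'$ respectively. The two families thus satisfy the hypotheses of Lemma~\ref{lem:balanced}(ii). If $W(z)=\RR e$ with $|e|=1$, the same limits show that both are balanced at $e$, with equal profiles. If $W(z)=0$, they show that each $\nu_c$ has mean zero.

\emph{Step 3: conclusion.} Let $g$ be given by Lemma~\ref{lem:balanced}(ii). It fixes $W(z)$, hence $x$. For every token $y$ of $\mu$, including those at the origin, $gy$ is a token of $\mu'$ with the same color. So $U(g^{-1}\mu',y)=U(\mu,y)$ on $\supp\mu$. Since also $\Ee(\mu',\mu')=\Ee(\mu,\mu)$, \eqref{eq:energy} gives $\mu'=g\mu$. This is (R1). In the same way $R\subset G_\mu$, by~\eqref{eq:sym}. Lemma~\ref{lem:balanced}(i) then shows that the vectors fixed by $G_z$ lie in $W(z)$, which is (R2).\qed

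\section{Failure of universality from dimension six on}\label{sec:six}

\subsection{Statement of the result and discussion}

Consider the continuous invariant mapping
\begin{equation}\label{eq:target}
\Lambda^\star(\mu)\eqdef\iiint\exp\big(\dotp{\by}{\by'}+\dotp{\by'}{\by''}+\dotp{\by''}{\by}\big)\dd\mu(y)\dd\mu(y')\dd\mu(y'').
\end{equation}
For $n$ tokens it is the trace of the cube of the kernel matrix $\frac1n(e^{\dotp{\by_i}{\by_j}})_{i,j}$.

\begin{theorem}\label{thm:six}
Let $d\ge6$, let $G$ be $O(d)$ or $SO(d)$, and let $N\ge2$. There are contexts $\mu^+$ and $\mu^-$, each uniform on $6N^2$ tokens, and a token $x$ of both, with the following properties.
\begin{itemize}
\item[(i)] If $E$ has order less than $N$, or dimension at most $2N$, every equivariant transformer on $E$ takes the same value at $(\mu^+,x)$ and $(\mu^-,x)$, whatever its depth and number of heads.
\item[(ii)] $\Lambda^\star(\mu^+)-\Lambda^\star(\mu^-)\ge2\,(4^NN!)^{-3}$.
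\end{itemize}
\end{theorem}

Together, Theorems~\ref{thm:main} and~\ref{thm:six} show that for $O(d)$ and $SO(d)$ a fixed embedding dimension is universal over all contexts if and only if $d\le5$. For $d\ge6$, universality on contexts of at most $n$ tokens already requires order at least $\lfloor\sqrt{n/6}\rfloor$.

If $E$ may depend on $\varepsilon$, universality holds in every dimension, by the mechanism of~\cite{DM}. Polynomials in $x$ and in finitely many moments of $\mu$ are dense, averaging over $G$ makes them equivariant, and one uniform attention layer computes the moment tensors.

\subsection{Proof of Theorem~\ref{thm:six}}

The two contexts differ by a parity twist around a cycle, as in the graphs of Cai, F\"urer and Immerman~\cite{CFI}. Write $\RR^d=\CC^3\oplus\RR^{d-6}$, give all tokens the same label, and read indices modulo $3$. Let $Y_a$ be the set of points of $\CC^3$ whose coordinate $a$ is zero and whose other two coordinates are $\zeta/\sqrt2$ and $\zeta'/\sqrt2$, with $\zeta^{2N}=\zeta'^{2N}=1$. It splits into two halves $Y_a^\pm\eqdef\{\zeta^N=\pm\zeta'^N\}$ of $2N^2$ points each. Let $\mu^\pm$ be uniform on $Y_1^+\cup Y_2^+\cup Y_3^\pm$, and take $x\in Y_1^+$.

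Let $t_a$ multiply coordinate $a$ by $e^{i\pi/N}$, and let $A\subset SO(d)$ be the group generated by $t_1,t_2,t_3$. The rotation $t_a$ fixes $Y_a$ pointwise and exchanges the two halves of $Y_b$ for $b\ne a$.

\emph{Proof of (i).} The circle that rotates coordinate $a$ acts on $E$ with weights $m$ such that $|m|<N$. This is clear for order less than $N$. For $\dim E\le2N$, it holds because this circle lies in a copy of $SO(3)$, where a weight $m$ requires dimension at least $2|m|+1$. Since $t_a^2$ has order $N$,
\begin{equation}\label{eq:weights}
\text{every vector of $E\oplus\RR$ fixed by $t_a^2$ is fixed by $t_a$.}
\end{equation}
We claim that after each layer there is an $A$-equivariant map $f$ on $Y_1\cup Y_2\cup Y_3$ such that, in both contexts, each token $y$ has state $f(y)$. This holds at the input and is preserved by context-free layers. Consider a head of the next attention layer. Its numerator and denominator at $y$ are the sum, over the tokens $y'$, of $M(f(y),f(y'))$, where $M:E\times E\to E\oplus\RR$ is equivariant. Set
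\[
S_b^\pm(y)\eqdef\sum_{y'\in Y_b^\pm}M(f(y),f(y')).
\]
Let $y\in Y_a$ and $b\ne a$. Then $t_aS_b^\pm(y)=S_b^\mp(y)$. So $S_b^+(y)$ is fixed by $t_a^2$, and \eqref{eq:weights} gives $S_b^+(y)=S_b^-(y)$. In both contexts, the total is therefore the sum over the half of $Y_a$ that contains $y$, plus $\frac12\sum_{b\ne a}(S_b^+(y)+S_b^-(y))$. This expression is defined for all $y\in Y_1\cup Y_2\cup Y_3$ and is $A$-equivariant. The claim follows, and so does (i).

\emph{Proof of (ii).} Any two of the three parts of $\mu^+$ are mapped to the corresponding parts of $\mu^-$ by one of $1,t_1,t_2$. Hence only triples with one token in each part contribute to the difference. These triples have total mass $2/9$. In such a triple, each of the three inner products involves a single complex coordinate.

Write $e^{(\cos\vartheta)/2}=\sum_{m\in\mathbb{Z}}c_me^{im\vartheta}$, where $c_m\ge4^{-|m|}/|m|!$. Its average over $\{e^{iN\vartheta}=s\}$, for $s=\pm1$, is $\alpha+s\beta$, with $\alpha=\sum_{m\text{ even}}c_{mN}$ and $\beta=\sum_{m\text{ odd}}c_{mN}$. Once their $N$-th powers are given, the six phases of the triple are independent. The mean of the integrand in \eqref{eq:target} over these triples is thus
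\[
\frac18\sum_{s\in\{\pm1\}^3}(\alpha+\beta s_1s_2)(\alpha+\beta s_2s_3)(\alpha\pm\beta s_3s_1)=\alpha^3\pm\beta^3.
\]
So $\Lambda^\star(\mu^+)-\Lambda^\star(\mu^-)=\frac49\beta^3$, and $\beta\ge2\cdot4^{-N}/N!$ gives the bound.\qed

\section*{Conclusion and Discussion}

Universality with a fixed embedding dimension, over all contexts, survives the constraint of rotation equivariance exactly up to dimension five. In dimension three it needs only scalars and vectors. We do not know whether scalars and vectors also suffice for $d=4$ and $d=5$. Our method would need an analogue of Leech's theorem there, and that theorem is false in high dimension~\cite{CEKS}. The constructions give no bound on the depth or on the size of the weights, and they do not cover masked attention.

\appendix
\section*{Appendix}

\section{Basic notions}\label{app:basic}

We refer to~\cite{Bredon,BtD} for (A1)--(A4) and (A6).
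\begin{itemize}
\item[(A1)] A continuous equivariant map from a closed invariant subset of a representation to another representation extends to the whole space. On compact sets it is a uniform limit of equivariant polynomials. Both facts follow by averaging over $G$.
\item[(A2)] Every representation of $G\subset O(d)$ has finite order.
\item[(A3)] The stabilizers of the points of a representation form finitely many conjugacy classes. There is no infinite strictly decreasing chain of closed subgroups.
\item[(A4)] (Principal orbit theorem.) For Lebesgue almost every $\by\in\RR^d$, the group $G_{\by}$ is conjugate to a subgroup of $G_{\by'}$ for every $\by'\in\RR^d$.
\item[(A5)] The invariant polynomials on a representation form a finitely generated algebra. The equivariant polynomials into another representation form a finitely generated module over it. For $O(d)$ acting on several vectors, the inner products generate the algebra, and the vectors generate the module of $\RR^d$-valued maps~\cite{Weyl}.
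\item[(A6)] If $G$ is connected, then $G'$ is closed, connected and semisimple, and $G/G'$ is a torus. Since $SO(5)$ has rank two, for $d\le5$ either $\dim G/G'\le1$, or $G$ is conjugate to the maximal torus of Lemma~\ref{lem:descent}(iii).
\item[(A7)] (Turing~\cite{Turing}.) A compact connected Lie group that has $\epsilon$-dense finite subgroups for all $\epsilon>0$ is abelian.
\item[(A8)] (Bony~\cite{Bony}.) Let $C$ be a closed subset of a manifold and $\xi$ a smooth vector field. Suppose that $\xi f(c)=0$ whenever the restriction to $C$ of a smooth function $f$ has a local maximum at $c$. Then $C$ is invariant under the flow of $\xi$.
\end{itemize}

\section{Proofs in Section~\ref{sec:setting}}

\subsection{Proof of Proposition~\ref{prop:width}}\label{app:width}

Let $m\eqdef\dim T_k$ and $r\eqdef2m+2$. A \emph{formula} is a map $\Zz\to T_k$ obtained from the position and the label coordinates by finitely many linear combinations and operations $\Psi_F$, where $F:T_k^r\times T_k^r\to T_k$ is an equivariant polynomial. Let $\mathcal{C}$ be the uniform closure of the set of formulas.

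\emph{Step 1: $\Ff\subset\mathcal C$.} By (A1), $\mathcal C$ is stable under $\Psi_F$ for tuples of length $r$ and continuous equivariant $F$. Its scalar elements form a closed unital algebra, which contains the inner products of elements of $\mathcal C$. We have to treat a tuple $\tau\in\mathcal C^n$ of arbitrary length.

At each point, $m$ of the entries of $\tau$ span all the others. Given $\eta>0$, compactness provides finitely many subtuples $\beta_i$ of length $m$ and matrices $A_i\in\RR^{n\times m}$ such that the sets $\{|\tau-A_i\beta_i|<\eta\}$ cover $\Zz$. Normalizing the functions $(\eta^2-|\tau-A_i\beta_i|^2)_+$ gives a partition of unity $\chi_i\in\mathcal C$. As $\eta\to0$,
\[
\sum_{i,j}\int\chi_i(\mu,x)\,\chi_j(\mu,y)\,F\big(A_i\beta_i(\mu,x),A_j\beta_j(\mu,y)\big)\dd\mu(y)\longrightarrow\Psi_F\tau(\mu,x)
\]
uniformly. Each term involves $r$ elements of $\mathcal C$, so $\Psi_F\tau\in\mathcal C$.

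\emph{Step 2: $r+1$ registers suffice.} This is the argument of~\cite{CM}, over the reals. Each token stores its input and registers $u_0,\dots,u_r\in T_k$, whose contents are functions of $(\mu,x)$. We allow three instructions:
\begin{itemize}
\item add to a register a multiple of the position or of a label coordinate;
\item multiply a register by a nonzero constant;
\item add to a register $\Psi_F$ of the $r$ other registers, with $F$ an equivariant polynomial.
\end{itemize}
We claim that for every formula $\tau$ and every $i$, some program adds $\tau$ to $u_i$ and restores the other registers, \emph{whatever their initial contents}. We argue by induction on the nesting depth of the operations $\Psi_F$. Linear combinations are handled term by term, so by symmetry it is enough to add $\Psi_F(\tau_1,\dots,\tau_r)$ to $u_0$. The expression
\[
P(\lambda)\eqdef\Psi_F(\lambda u_1+\tau_1,\dots,\lambda u_r+\tau_r)
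\]
is a polynomial in $\lambda$ of degree at most $\deg F$. By Lagrange interpolation, $P(0)=\sum_jc_jP(\lambda_j)$, where the $c_j$ and the nonzero $\lambda_j$ depend only on $\deg F$. For each $j$, multiply $u_1,\dots,u_r$ by $\lambda_j$, and add $\tau_1,\dots,\tau_r$ to them using the induction hypothesis. Add $\Psi_{c_jF}$ of these registers to $u_0$. Then subtract $\tau_1,\dots,\tau_r$ and divide by $\lambda_j$. Altogether this adds $P(0)$ to $u_0$, which proves the claim.

\emph{Step 3: the instructions are limits of transformers.} The first two instructions are context-free. For the third, let $D$ bound the degrees of the generators given by (A5), for the invariants of $T_k^r\times T_k^r$ and for its equivariant maps into $T_k$. Let $\Phi(u)\eqdef(u^{\otimes i})_{0\le i\le D}$, with values in a representation $E_0$. Each generator is an equivariant bilinear function of $(\Phi(u),\Phi(u'))$.

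By finite differences, a monomial in the invariant generators $I_a$ is a locally uniform limit of linear combinations of the functions $\exp\sum_at_aI_a$. It is thus enough to add to a register a term of the form
\begin{equation}\label{eq:term}
\int e^{\dotp{A\Phi_x}{\Phi_y}}B(\Phi_x,\Phi_y)\dd\mu(y).
\end{equation}
Here $\Phi_x$ is $\Phi$ of the $r$ other registers at $x$, and $A$ and $B$ are equivariant, $A$ being linear and $B$ bilinear. Define
\[
Z_t\eqdef\int e^{t\dotp{A\Phi_x}{\Phi_y}}\dd\mu(y),\qquad a_t\eqdef\frac1{Z_t}\int e^{t\dotp{A\Phi_x}{\Phi_y}}\,\Phi_y\dd\mu(y).
\]
The vector $a_t$ is the output of one equivariant head. The term \eqref{eq:term} equals $Z_1B(\Phi_x,a_1)$, and $\log Z_1=\int_0^1\dotp{A\Phi_x}{a_t}\dd t$. We store $\Phi_x$ in one copy of $E_0$, receive $a_t$ in a second copy, and accumulate a Riemann sum for $\log Z_1$ in one scalar. Context-free layers add the result to the register and clear these slots.

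Each instruction is a continuous map on the space of continuous states, and we have approximated it uniformly on bounded sets. So every finite program is a limit of transformers. Computing the $1+p'$ output components one after the other, we can take
\[
E=(\RR^d\oplus\RR^p)\oplus T_k^{r+1}\oplus E_0^2\oplus\RR\oplus(\RR^d\oplus\RR^{p'}).
\]
For $G=O(d)$, $d\le3$ and $k=1$, we have $r\le10$. By (A5), we can let $\Phi(u)$ consist of $1$, of $u$, and of the inner products of the vectors in $u$. Then $E_0$ has at most $10$ vector and $66$ scalar channels, which gives the stated count.\qed

\subsection{Proofs of Lemmas~\ref{lem:sw}, \ref{lem:local} and~\ref{lem:rigid}}\label{app:features}

\begin{proof}[Proof of Lemma~\ref{lem:sw}]
By (R1), scalar features separate the orbits in $\Zz'$. By the Stone--Weierstrass theorem, they are dense among continuous invariant functions. Let $\Lambda:\Zz'\to\RR^d$ be continuous and equivariant. Each $\Lambda(z)$ is fixed by $G_z$, so it equals $\tau_z(z)$ for a feature $\tau_z$. Finitely many of the invariant open sets $\{|\Lambda-\tau_z|<\varepsilon\}$ cover $\Zz'$. Combine the corresponding $\tau_z$ with an invariant partition of unity, and approximate this partition by scalar features.
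\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:local}]
For (i) and (ii), choose a feature $\sigma$ with $G_{\sigma(z)}=H(z)$, and put $H=H(z)$. Let $\tau_n$ be the tuple of the first $n$ terms of a dense sequence in $\Ff$. Define the invariant weight
\[
\omega_n(a,b)\eqdef\Big(\tfrac1n-\dist\big((a,b),\,G\cdot(\sigma(z),\tau_n(\mu,y))\big)\Big)_+ .
\]
Suppose that $\sigma(\mu',x)=\sigma(z)$, and that tokens $y_n$ of $\mu'$ satisfy $\omega_n(\sigma(z),\tau_n(\mu',y_n))>0$. By compactness of $G$, every limit point $y'$ of $(y_n)$ satisfies
\begin{equation}\label{eq:limit}
y'\in\supp\mu'\quad\text{and}\quad(\mu',y')\equiv h(\mu,y)\ \text{ for some }h\in H.
\end{equation}
In particular $y'=hy$.

(i) The integral of $\omega_n(\sigma(\mu,x),\tau_n(\mu,y'))$ against $\dd\mu(y')$ defines a scalar feature. It is positive at $z$, because $y\in\supp\mu$. So it is positive at $(\mu',x)$, and \eqref{eq:limit} applies.

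(ii) The formula $F(g\sigma(z),y')\eqdef f(g^{-1}y')$ defines a continuous invariant function on $G\sigma(z)\times\Omega$. Extend it by (A1), and compare the values of the feature $\int F(\sigma(\mu,x),y')\dd\mu(y')$ at the two points.

(iii) Let $L\eqdef H\cap H(\mu,y)$. Since $(H\cap C_y)L=H\cap C_y$, we may replace $w$ by its average over $L$. Choose a feature $\tau$ whose value at $(\mu,y)$ has stabilizer $H(\mu,y)$. By (A1), there is a continuous equivariant $F$ with $F(\sigma(z),\tau(\mu,y))=w$. Let $\nu_n$ be the probability measure proportional to $\omega_n(\sigma(z),\tau_n(\mu,y'))\dd\mu(y')$. Then
\[
\int F(\sigma(z),\tau(\mu,y'))\dd\nu_n(y')
\]
is the value at $z$ of a feature, which is global if $\sigma=0$. A subsequence of $(\nu_n)$ converges to a measure carried by points that satisfy \eqref{eq:limit} with $\mu'=\mu$. At these points the integrand is $hw$ with $h\in H\cap C_y$. The values of features at $z$, and those of global features, form closed subspaces, so we can pass to the limit.
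\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:rigid}]
Let $z=(\mu,x)$ be rigid and $(\mu',x')\equiv z$. Then $x'=x$ and $\Ee(\mu',\mu')=\Ee(\mu,\mu)$. The function $U(\mu,\cdot)$ is $H(z)$-invariant, so $\Ee(\mu,\mu')=\Ee(\mu,\mu)$ by Lemma~\ref{lem:local}(ii). By \eqref{eq:energy}, $\mu'=\mu$.

Now let $y$ be a rigid token of $\mu$, and let $x$ be arbitrary. The first part shows that $C_y=G_\mu$. If $(\mu',x)\equiv(\mu,x)$, Lemma~\ref{lem:local}(i) gives $h\in G_x$ with $(h^{-1}\mu',y)\equiv(\mu,y)$. Hence $\mu'=h\mu$, which is (R1). For (R2), apply Lemma~\ref{lem:local}(iii) with $\sigma(\mu,x)=x$ and with $w$ fixed by $G_x\cap G_\mu$. The convex hull is $\{w\}$.
\end{proof}

\section{Proofs in Section~\ref{sec:five}}\label{app:five}

\subsection{Proof of Lemma~\ref{lem:descent}}

(i) Let $G^\circ$ be resolved at order $k$. Let $\hat T$ be the space of maps $G/G^\circ\to T_k$, with the action $(\gamma a)(g)=\gamma\,a(\gamma^{-1}g)$. By (A2), it has order at most $k'$ for some $k'\ge k$. For $\tau\in\Ff(G^\circ,k)$, define $\hat\tau:\Zz\to\hat T$ by $\hat\tau(z)(g)\eqdef g\,\tau(g^{-1}z)$. We have
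\[
\widehat{\Psi_F\tau}=\Psi_{\hat F}\hat\tau,\qquad\text{where}\quad\hat F(a,b)(g)\eqdef g\,F\big(g^{-1}a(g),g^{-1}b(g)\big)
\]
is well defined on cosets and $G$-equivariant. For the inputs, $\hat\tau(z)$ is the constant map $\tau(z)$. It follows that every $\hat\tau$ is a $(G,k')$-feature.

So $z'\equiv z$ for $(G,k')$ implies $z'\equiv z$ for $(G^\circ,k)$, which gives (R1). Let $v$ be fixed by $G_z$. By Lemma~\ref{lem:sw} for $G^\circ$, the map $gz\mapsto gv$ is a uniform limit, on $Gz$, of $(G^\circ,k)$-features $\tau$. The average of $\hat\tau$ over $G/G^\circ$ is a $(G,k')$-feature whose value at $z$ tends to $v$. This gives (R2).

(ii) Let $G_0$ be the stabilizer of $\sigma(\mu)$, and let $\mathcal M\eqdef\{\mu':\sigma(\mu')=\sigma(\mu)\}$. If $F$ is continuous and $G_0$-equivariant, then $(g\sigma(\mu),a,b)\mapsto gF(g^{-1}a,g^{-1}b)$ is well defined, and it has a $G$-equivariant extension by (A1). Consequently, on $\mathcal M\times\Omega$, every element of $\Ff(G_0,k)$ is a uniform limit of elements of $\Ff(G,k)$. Every $z'\equiv(\mu,x)$ lies in $\mathcal M\times\Omega$, and $G_\mu\subset G_0$. So (R1) and (R2) for $G$ follow from the same properties for $G_0$.

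(iii) Write $y_1,y_2$ for the two complex coordinates of a position. A token with $y_1y_2\ne0$ has a trivial stabilizer and is rigid. So assume that there is none. Then $\mu=\mu_0+\mu_1+\mu_2$, where $\mu_i$ is the restriction to $\{y_i\ne0\}$ for $i=1,2$, and $\mu_0$ is carried by fixed points. Only the $i$-th circle acts on $\mu_i$. If $(\mu',x)\equiv(\mu,x)$, then $\mu'$ and $\mu$ have the same average over $G$, by Lemma~\ref{lem:local}(ii). Hence $\mu'$ splits in the same way, $\mu'_0=\mu_0$, and $\mu'_i$ has the same mass as $\mu_i$.

Suppose $\mu_1\ne0$ and pick a token $y$ with $y_1\ne0$. Its stabilizer is the second circle. By Lemma~\ref{lem:local}(ii), a context $\mu''$ with $(\mu'',y)\equiv(\mu,y)$ has the same average as $\mu$ over this circle. Therefore
\begin{equation}\label{eq:half}
(\mu'',y)\equiv(\mu,y)\quad\Longrightarrow\quad\mu''_1=\mu_1.
\end{equation}
By Lemma~\ref{lem:local}(i), some rotation $g_1$ of the first plane fixes $x_1$ and maps $\mu_1$ to $\mu'_1$. If $\mu_1=0$, take $g_1=1$. Define $g_2$ in the same way. Then $(g_1,g_2)$ maps $(\mu,x)$ to $(\mu',x)$, which is (R1).

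The stabilizer of $(\mu,x)$ is $A_1\times A_2$, where $A_i$ consists of the rotations that fix $\mu_i$ and $x_i$. Vectors of $\RR^{d-4}$ are values of constant features. By symmetry, it remains to treat a vector $v$ of the first plane that is fixed by $A_1$. If $\mu_1\ne0$, \eqref{eq:half} shows that the first component of every element of $G_x\cap C_y$ lies in $A_1$. So $v$ is the value of a feature, by Lemma~\ref{lem:local}(iii). If $\mu_1=0$, then $v$ is a complex multiple of $x_1$, which is also the value of a feature.\qed

\subsection{Proof of Lemma~\ref{lem:dense}}

Choose a polynomial $\phi$ in the matrix entries of $G$ such that $\phi\le0$ outside the $\epsilon$-ball about $1$, and such that the means of $\phi$ over $H$ and over $G$ are positive. It is obtained by approximating a bump function minus a small constant. The left translates of $\phi$ span a finite dimensional representation. Let $j(H,\epsilon)$ bound its order. For a conjugate of $H$ we use the conjugate of $\phi$, which gives the same order.

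For (i), apply Lemma~\ref{lem:local}(iii) with $w=\phi$. Some convex combination $\bar\phi$ of the functions $\phi(c^{-1}\cdot)$, with $c\in H\cap C_y$, is the value at $(\mu,x)$ of a feature of order at most $j$. It is therefore fixed by $H$. So $\bar\phi$ is constant on $H$, equal to the mean of $\phi$ over $H$. For each $h\in H$ there is thus $c\in H\cap C_y$ with $\phi(c^{-1}h)>0$, and this $c$ is within $\epsilon$ of $h$. For (ii), argue in the same way with $\sigma=0$ and with $G$ in place of $H$.\qed

\subsection{Proof of Lemma~\ref{lem:key}}

Let $N$ be the normalizer of $H^\circ$ in $G$. Write $\mathfrak h\subset\mathfrak n\subset\mathfrak g$ for the Lie algebras and set $\mm\eqdef\mathfrak n^\perp$. The space $\mm$ is stable under $\Ad(N)$. It contains no nonzero vector fixed by $H^\circ$, because such a vector belongs to $\mathfrak n$. We write $h\cdot w$ for $\Ad(h)w$. We take $\epsilon$ smaller than the distance between the components of $H$, so that hypothesis (ii) also holds with $H^\circ$ in place of $H$. Note that $aH^\circ a^{-1}$ depends only on the coset $aN$.

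\emph{Step 1: for small $\epsilon$, (i) and (ii) imply $CN=G$.} Otherwise there are closed sets $C_n$ that satisfy (i) and (ii) with $\epsilon_n\to0$, and whose images in $G/N$ have covering radius $\delta_n\in(0,\epsilon_n]$. Both hypotheses are invariant under left translation. We may thus assume that the base point of $G/N$ is at distance $\delta_n$ from the image of $C_n$. Read these images in the charts $\mm\ni w\mapsto e^{\delta_nw}N$. Along a subsequence they converge, locally in the Hausdorff sense, to a closed set $X\subset\mm$. This set is $1$-dense and does not contain $0$.

Let $v,w\in X$ and $h\in H^\circ$. Choose $a_n\in C_n\cap e^{\delta_nv_n}N$ and $b_n\in C_n\cap e^{\delta_nw_n}N$, with $v_n\to v$ and $w_n\to w$. By (ii), there are $h_n\to h$ in $H^\circ$ such that $e^{\delta_nv_n}h_ne^{-\delta_nv_n}b_n\in C_n$. The image of this element in $G/N$ is
\[
e^{\delta_nv_n}\,e^{-\delta_nh_n\cdot v_n}\,e^{\delta_nh_n\cdot w_n}N=\exp\big(\delta_n(v+h\cdot(w-v))+o(\delta_n)\big)N.
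\]
So $X$ is invariant under all the rotations $\rho_{v,h}:w\mapsto v+h\cdot(w-v)$, for $v\in X$ and $h\in H^\circ$. It is then invariant under $\rho_{v,h}\rho_{w,h}^{-1}$, which is the translation by $(1-h)\cdot(v-w)$.

The translations that preserve $X$ form a closed subgroup of $\mm$, whose identity component is a linear subspace. As $H^\circ$ is connected, this subspace contains all the vectors $(1-h)\cdot(v-w)$. The differences $v-w$ span $\mm$, since $X$ is $1$-dense. The spaces $(1-h)\cdot\mm$ span $\mm$, since there is no fixed vector. Hence $X=\mm$, which contradicts $0\notin X$.

\emph{Step 2: $Ce^{\xi}=C$ for all $\xi\in\mm$.} We reduce $\epsilon$ so that $\|\Ad(h)-\Ad(h')\|\le1/2$ whenever $h$ and $h'$ are within $\epsilon$. We apply (A8) to the left-invariant fields defined by $\mm$. Let $f$ be smooth, with $f|_C$ locally maximal at $c$. Let $\nu\in\mathfrak g$ be the gradient of $\xi\mapsto f(ce^\xi)$ at $0$, and let $w$ be its component in $\mm$. We have to show that $w=0$.

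The mean of $h\cdot w$ over $H^\circ$ vanishes, so $\dotp w{h\cdot w}\le0$ for some $h\in H^\circ$. For $t>0$, Step 1 provides $a\in C\cap ce^{tw}N$. Hypothesis (ii), for this $a$ and for $b=c$, gives $h_t\in H^\circ$ within $\epsilon$ of $h$ such that $ce^{tw}h_te^{-tw}\in C$. Multiplying on the right by $h_t^{-1}$,
\[
c\,e^{tw}e^{-t\,h_t\cdot w}\in C.
\]
Let $h'$ be a limit point of $h_t$ as $t\to0$. The maximality of $f(c)$ gives
\[
0\ge\dotp{\nu}{w-h'\cdot w}=|w|^2-\dotp w{h'\cdot w}\ge|w|^2/2.
\]
So $w=0$.

\emph{Step 3: $C$ is a subgroup.} The closed subgroup $\{g:Cg=C\}$ contains $H$ and $e^{\mm}$. Its Lie algebra thus contains the subalgebra $\mathfrak b$ generated by $\mathfrak h+\mm$. This subalgebra is normalized by $\mathfrak n$ and by $\mm$, so it is an ideal. The corresponding connected subgroup $B$ is normal and contains $H^\circ$. Hence $H^\circ C\subset BC=CB=C$. For $b\in C$, hypothesis (ii) with $a=1$ gives, in each component of $H$, an element $h$ with $hb\in C$. So $HC=C$, and (iii) becomes $C^{-1}C\subset C$.

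\emph{Step 4: $C\supset G'$.} For small $\epsilon$, every $C$-fixed vector $v$ of the representation $\operatorname{End}(\mathfrak g)$ is $G$-fixed. Indeed, after subtracting its $G$-average, $v$ has mean zero and satisfies $|gv-v|\le|v|/2$ for all $g\in G$, so it vanishes. Applied to the orthogonal projection on the Lie algebra $\mathfrak c$ of $C$, this shows that $\mathfrak c$ is an ideal. Suppose that one of the finitely many simple ideals $\mathfrak s$ of $\mathfrak g$ is not contained in $\mathfrak c$. Then $[\mathfrak c,\mathfrak s]=0$. The image of $C$ in the connected nonabelian group $\Ad(G)|_{\mathfrak s}$ is then finite and $O(\epsilon)$-dense. For small $\epsilon$ this contradicts (A7). So $\mathfrak c\supset[\mathfrak g,\mathfrak g]$.\qed

\section{Proof of Lemma~\ref{lem:balanced}}\label{app:three}

We use Leech's theorem~\cite{Leech}, in the form recalled in~\cite{CEKS}: \emph{if the uniform measure on a finite set $X\subset\Sph$ is balanced at every point of $X$, then every point of $X$ lies on the axis of a nontrivial rotation that preserves $X$.} We also use the following observation, obtained by concentrating $f$ near $t$. If $\nu$ has support $X$ and is balanced at $e$, then
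\begin{equation}\label{eq:shell}
\text{the convex hull of each nonempty set }\{b\in X:\dotp eb=t\}\text{ meets }\RR e.
\end{equation}

\emph{Step 1: the possible supports.} Let $\nu$ be a member of a balanced family, with support $X$. We show that $X$ appears in the first column of the table below. Polygons are regular, have at least three vertices and lie on a great circle. Midpoints and centers are projected on $\Sph$.
\begin{center}
\begin{tabular}{ll}
support $X$ & special orbits\\\hline
point $\{a\}$ & $\{a\}$; $\{-a\}$\\
antipodal pair & $X$; its equator\\
polygon & $X$; edge midpoints; the two poles\\
great circle & $X$; the two poles\\
vertices of a Platonic solid & $X$; edge midpoints; face centers\\
cuboctahedron, icosidodecahedron & $X$; centers of triangles; centers of the other faces\\
sphere & $X$
\end{tabular}
\end{center}

Suppose that $X$ is finite. The profile is constant on $X$, so $\nu$ is uniform. If $X$ is not contained in a line, Leech's theorem shows that its rotation group has several axes. This group is then dihedral, tetrahedral, octahedral or icosahedral, and $X$ is a union of some of the three orbits of points on its axes.

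In the dihedral case, $X$ consists of equally spaced points on a great circle, possibly with the two poles. A pole sees only the distances $\pi/2$ and $\pi$, so if the poles are present $X$ is a square or an octahedron. In the tetrahedral case, $X$ does not contain both tetrahedra, since its group would then be octahedral. So in the three polyhedral cases, distinct orbits in $X$ have stabilizers of distinct orders. In a union of two orbits, the number of nearest neighbors of a point is the order of its stabilizer. In a union of three, the points of highest order are farther from their nearest neighbors than the other points are. Both contradict the constancy of the profile. So $X$ is a single orbit, and these are the seven polyhedra of the table.

Suppose that $X$ is infinite. It has no isolated point, since all its points would then be atoms of equal mass. As in~\cite{KP}, $X$ is the set of $e\in\Sph$ at which the polynomials $\int\dotp eb^m\dd\nu(b)$ take the values that they have on $X$. It is thus a real algebraic set. If $X\ne\Sph$, it consists of finitely many smooth arcs and their endpoints. Suppose that the geodesic curvature is nonzero at a smooth point $e$. The nearby points of $X$ then lie strictly on one side of the tangent great circle, contrary to~\eqref{eq:shell}. So $X$ is a finite union of great circles. Let $\gamma$ be one of them. Since the profile is constant on $\gamma$, the projection of $\nu$ on the plane of $\gamma$ is invariant under rotations, by the Cram\'er--Wold theorem. Its support is a finite union of projections of great circles. This forces $X=\gamma$.

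The profile of $\nu$ on $X$ determines $X$ up to isometry. The finite cases differ by their cardinality or by their minimal distance. On a circle or on the sphere, the constancy of the profile makes $\nu$ uniform, and the two profiles differ.

\emph{Step 2: the points where $\nu$ is balanced.} Let $R_X\subset O(3)$ be the symmetry group of $X$. Each special orbit in the table is an orbit of $R_X$, and its points lie on rotation axes of $R_X$. Distinct special orbits lie at distinct distances from $X$.

If $\nu$ is balanced at $e$, then $e$ lies in a special orbit. To see this, apply \eqref{eq:shell} to the points of $X$ nearest to $e$. For a point, a pair, a polygon or a circle, this gives the claim directly. For a polyhedron, these nearest points form a vertex, an edge or a face, and $e$ is its center. An edge midpoint of the cuboctahedron or of the icosidodecahedron is excluded, because it has a unique second nearest point, the apex of the adjacent triangle.

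In a balanced family, the distance to $X_c$ is constant on $X_{c'}$. Hence
\begin{equation}\label{eq:mutual}
\text{each support lies in a single special orbit of each other support.}
\end{equation}

\emph{Step 3: a reference support.} We claim that one of the following holds.
\begin{itemize}
\item[(I)] There is a support $X$ such that every support is a whole special orbit of $X$.
\item[(II)] The distinct supports are two or three mutually orthogonal antipodal pairs.
\end{itemize}
If a point or the sphere occurs, take it as $X$. Assume that neither occurs.

Suppose that a polyhedron occurs. The special orbits of pairs, polygons and circles are planar, so by \eqref{eq:mutual} all supports are polyhedra. If one is a tetrahedron, take it as $X$. Its special orbits are two tetrahedra and an octahedron, and none of them properly contains a polyhedron of the table. Otherwise take any support as $X$. An icosahedron, a dodecahedron or an icosidodecahedron is never contained in an octahedron, a cube or a cuboctahedron. By \eqref{eq:mutual}, all supports thus belong to the same one of these two triples. There is no proper inclusion within a triple: the cuboctahedron has no three orthogonal vertices, and in each other case an inner product of the smaller set is missing from the larger. So (I) holds.

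Suppose that there is no polyhedron, and take as $X$ a circle or a polygon if one occurs. A support contained in the poles of $X$ consists of both poles. Let $X'$ be a support contained in the edge midpoints of a polygon $X$. It is not a pair, since $X$ would lie in its equator. So $X'$ is a polygon, and $X$ lies in its edge midpoints. Then $|X'|\ge|X|$ and $X'$ is the whole orbit. Finally, a support contained in $X$ equals $X$, by~\eqref{eq:mutual}. Again (I) holds.

In the remaining case all supports are pairs, and any two are equal or orthogonal by~\eqref{eq:mutual}. This gives (I) or (II).

\emph{Step 4: conclusion.} In case (I), we have $R=R_X$. Statement (i) follows from Step 2, because $R_X$ fixes a nonzero vector only when $X$ is a point. For (ii), the profiles determine the shapes of the supports and their mutual distances. So the support $X'$ that corresponds to $X$ is a reference support for the second family. Take $g$ with $gX=X'$. Then $gX_c$ and $X_c'$ are special orbits of $X'$ at the same distance from $X'$, so they coincide. For the same reason $ge$ and $e$ lie in one special orbit of $X'$. Composing $g$ with an element of $R_{X'}$ gives $ge=e$.

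In case (II), choose an orthonormal basis $(e_i)$ adapted to the pairs. The group $R$ consists of the eight sign changes, and a point at which all the measures are balanced is one of the $\pm e_i$. This gives (i). For (ii), let $g$ map each pair to the corresponding pair. The profiles at $e$ determine the axis on which $e$ lies, so $ge=\pm e$, and we replace $g$ by $-g$ if necessary.\qed

\end{document}
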